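# A Conditionally Tight Memory–Approximation Trade-off for Hypergraph Matching in MPC

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $d$-Uniform Hypergraph Matching ($d$-UHM) in the massively parallel computation (MPC) model. Machines in this model have unlimited computing power, so NP-hardness does not prevent them from finding a nearly optimal matching in a few rounds. For fixed $d$ and $1<s\le d-1$, we consider $n$-vertex hypergraphs and machines with memory $O(n^s)$. With $C$ a large absolute constant, we prove the following.

- An $O(d-s)$-approximation can be computed in a constant number of rounds, using exponential local computation.
- Assuming the one-versus-two cycles conjecture, no algorithm with polynomially many machines achieves a ratio below $(d-s)/C$ in $o(\log n)$ rounds. Under this conjecture, the optimal ratio is therefore $\Theta(d-s)$.
- Unconditionally, an algorithm with ratio below $(d-s)/C$ would decide every problem that has a certificate circuit of size $N^{\varepsilon}$ on $N$-bit inputs, for some constant $\varepsilon>0$. It would do so with strongly sublinear memory and $O(1)$ additional rounds.
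- Unconditionally, if $d>C\alpha$, a streaming $\alpha$-approximation with $p$ passes needs $\Omega(n^{d-C\alpha}/p)$ bits of memory.

The lower bounds come from one reduction. It lets a hypergraph on $n$ vertices make consistent lookups into tables of size $n^{d-O(\alpha)}$ while keeping a gap of $\alpha$.

## 1 Introduction

For matchings in graphs, slightly superlinear memory per machine is enough to get a $(1+\epsilon)$-approximation in a constant number of MPC rounds [AG18]. Hanguir and Stein [HS20] began the study of the same question for hypergraphs. They gave three algorithms that trade approximation ratio against memory, rounds and local computation. One of them solves an NP-hard problem exactly on every machine. Even so, none of the three guarantees is better than the greedy ratio $d$, and they asked whether that ratio can be beaten in polylogarithmically many rounds.

Behind this lies a more basic question: what limits the approximation ratio in MPC? Sequential hardness results do not apply, since local computation is free. Streaming lower bounds do not apply either, since the machines can redistribute the whole input in every round. The usual conditional lower bounds for graph problems require memory smaller than the number of vertices. In this work we determine the trade-off between memory and approximation up to an absolute constant factor, under the standard hardness conjecture of the area.

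A *$d$-uniform hypergraph* $G=(V,E)$ has $n$ vertices and $m\le n^d$ edges, each a set of $d$ vertices. A *matching* is a family of pairwise disjoint edges, and $\mu(G)$ is the largest size of a matching. For $\alpha\ge1$, an *$\alpha$-approximation* outputs a matching of size at least $\mu(G)/\alpha$ with probability at least $2/3$. Our lower bounds also hold if it only outputs a number in $[\mu(G)/\alpha,\mu(G)]$.

In the MPC model, the input is spread arbitrarily over polynomially many machines with $S$ words each. In one round, each machine computes an arbitrary function of its index, its memory and random bits. It then sends and receives at most $S$ words. When $S$ is polynomially related to the input size, sorting, broadcasting a word and adding up values take $O(1)$ rounds [GSZ11]. Superconstant unconditional lower bounds in this model would imply new circuit lower bounds [RVW18], so one commonly assumes the following [YV18, GKU19].

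**Cycle conjecture.** *For every constant $\gamma<1$, no MPC algorithm with memory $O(\nu^\gamma)$ and polynomially many machines distinguishes one cycle of length $\nu$ from two cycles of length $\nu/2$, with high probability, in $o(\log\nu)$ rounds.*

Throughout, $d$, $s$ and $\alpha$ are fixed while $n$ grows. Hidden constants in approximation ratios are absolute. Other hidden constants may depend on the fixed parameters. We set $C=10^9$ and make no attempt to optimize it.

## 2 Our contribution and results

Our first result turns additional memory into a better ratio.

**Theorem 4.1 (restated).** *For $1<s\le d-1$, there is an MPC algorithm with memory $O(n^s)$ and exponential local computation that, with high probability, computes an $O(d-s)$-approximation for $d$-UHM in $O(1)$ rounds.*

Our main result is a matching lower bound. It places no restriction on how the machines encode, route or process their data.

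**Theorem 5.1 (restated).** *Let $\alpha\ge1$ and $1\le s<d-C\alpha$. Under the cycle conjecture, no MPC algorithm with memory $O(n^s)$ computes an $\alpha$-approximation for $d$-UHM in $o(\log n)$ rounds.*

The largest memory bound in [HS20] is $\tilde O(n\sqrt{nm})=O(n^{d/2+2})$. So under the conjecture, ratio $\Omega(d)$ is unavoidable in $o(\log n)$ rounds in all the memory regimes of that paper. This remains true with memory $n^{0.99d}$.

Theorem 5.1 follows from a statement that applies to any number of rounds. A *certificate circuit* for $N$-bit inputs is a Boolean circuit that reads a string $w$. It either rejects or outputs a list of claims "$X_{j}=b$" about the input $X\in\{0,1\}^N$. We say that $X$ is *accepted* if some $w$ is not rejected and all of its claims are true.

**Theorem 5.2 (restated informally).** *Let $\alpha\ge1$ and $1\le s<d-C\alpha$. There is $\varepsilon>0$ such that an $R$-round $\alpha$-approximation with memory $O(n^s)$ decides acceptance for every certificate circuit of size $N^\varepsilon$, in $R+O(1)$ rounds and with memory $N^{1-\Omega(1)}$.*

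Such circuits can follow $N^{\varepsilon/2}$ pointers, or detect a clique of size $N^{\varepsilon/3}$ in an $N$-bit adjacency matrix. An answer to the question of Hanguir and Stein with ratio $o(d)$, in any of their memory regimes, would solve all these problems in polylogarithmically many rounds with strongly sublinear memory. Our results do not exclude improving the ratio $d$ by a constant factor.

For streams, no conjecture is needed.

**Theorem 5.3 (restated).** *Let $\alpha\ge1$ and $d>C\alpha$. Every randomized $p$-pass $\alpha$-approximation for $d$-UHM on adversarially ordered edge streams uses $\Omega(n^{d-C\alpha}/p)$ bits.*

| Approximation ratio | Rounds | Memory per machine | Local computation | Source |
|---|---|---|---|---|
| $O(d^2)$ | 3 | $\tilde O(\sqrt{nm})$ | Exponential | [HS20] |
| $d$ | $O(\log n)$ | $O(dn)$ | Polynomial | [HS20] |
| $O(d-s)$ | $O(1)$ | $O(n^s)$ | Exponential | Theorem 4.1 |
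| Below $(d-s)/C$ | Not $o(\log n)$, under the conjecture | $O(n^s)$ | Unlimited | Theorem 5.1 |

*Table 1: MPC bounds for $d$-UHM, where $1<s\le d-1$.*

**Our techniques.** Machines can solve independent subproblems in parallel, so hiding one solvable instance among many gives no round lower bound. Instead, we make a large matching encode one short witness that reads a very large table in many related places. Encoding the table as a polynomial ensures that a false witness fails almost all of its lookups.

Each edge of our hypergraph has two parts. The *reader* part has $O(\alpha)$ vertices and reveals a constant-size fingerprint of the address that the witness wants to read. The other $d-O(\alpha)$ vertices spell out an address that is present in the table.

The difficulty is that polynomially many addresses share each fingerprint. We arrange the address vertices so that the correct address gives a perfect matching, while all wrong addresses with the right fingerprint are covered by one small vertex set. The reader is paid for only once per edge, and all but a constant number of the address vertices carry nearly $\log n$ bits each. This is why the loss in the exponent $d-O(\alpha)$ is additive.

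For the upper bound, we learn a bounded-degree graph of vertex pairs that obstruct rounding. Edges containing many such pairs are few enough to store. The remaining edges support a fractional matching that rounds with a small loss.

## 3 Related Work

**Hypergraph matching.** Lee, Svensson and Thiery [LST25] proved $\Omega(d)$-hardness for polynomial-time algorithms. Hajiaghayi and Mittal [HM26] showed that the optimal polynomial-time ratio is $(1/4+o(1))d$. Both hardness results assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. We use the affine-plane gadget and the random sparsification argument of [LST25]. For the exact problem, Dell and Marx [DM12] ruled out kernels with $k^{d-\epsilon}$ edges for solution size $k$, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. Their reduction encodes a disjunction of instances and has no approximation gap.

**Matching in parallel and streaming models.** The closest earlier work is [HS20]. We use its maximal matching algorithm, which extends the filtering method of [LMSV11]. Later parallel and streaming algorithms [DDLM24, RFPUS25, RSSW26] have ratios of about $d$. For graphs, greedy is optimal in one semi-streaming pass [AJX26], and a $(1+\epsilon)$-approximation needs $\Omega(\log(1/\epsilon))$ passes [LNNS26].

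**Induced matchings and PCPs.** Our address gadget draws on two ideas from constructions of Ruzsa–Szemerédi graphs. They are vectors of equal norm [Beh46, AMS13] and nearly disjoint coordinate sets [FLNRRS02, GKK12]. The reader uses a decoding verifier in the sense of [MR10, DH13], analyzed in the style of Feige and Kilian [FK00], and a noisy long code as in [Hås01]. Checking many positions along a curve in a low-degree extension is a standard PCP technique [ALMSS98]. We prove the versions we need, taking only PCPs of proximity as given.

## 4 A constant-round $O(d-s)$-approximation

**Theorem 4.1.** *Let $1<s\le d-1$ and $a=\lfloor d-s\rfloor+1$. With high probability, a $4096a$-approximation for $d$-UHM can be computed in $O(1)$ MPC rounds with memory $O(n^s)$, total memory $O(m+n^s)$ and exponential local computation. It can also be computed in $O(1)$ streaming passes with $O(n^s)$ words.*

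Note that $a\le d-1$ and $d-a<s$. Let $F$ be a graph on $V$. The *parts* of an edge $e$ are the connected components of $F[e]$, and the *$F$-rank* of $e$ is $d$ minus the number of parts. Two vertices in different parts form a *cross pair* of $e$. If the rank is below $a$, then $e$ has at least two parts, each of size at most $a$.

Given $F$ and $H\subseteq E$, call $e$ *eligible* if:

- its $F$-rank is below $a$; and
- each of its cross pairs has $F$-distance greater than $a$ and lies in no edge of $H$.

As in online packing [AAP93], we use exponential costs:
$$\mathrm{cost}(e)=\sum_{v\in e}\big(2^{d_H(v)}-1\big),\qquad \Phi=\sum_{v\in V}\big(2^{d_H(v)}-1\big),$$
where $d_H(v)$ is the degree of $v$ in $H$.

> **Algorithm 1: Learn-Pairs$(G,a,k)$**
>
> 1. Let $F_1$ be the empty graph on $V$.
> 2. For each phase $j=1,\dots,2a$:
>    - Set $F=F_j$ and $H=\emptyset$. Choose a multiple $\beta$ of 4 that is large enough in terms of $d$ and the maximum degree of $F$.
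>    - Repeat $d\beta$ times: find a maximal matching among the eligible edges of cost at most $2\Phi/k$, and add its edges to $H$. Stop adding edges once $|H|=\beta k/4$.
>    - Set $H_j=H$. Let $F_{j+1}$ join the pairs that have $F_j$-distance at most $a$ or lie in an edge of $H_j$.
> 3. Let $E^*$ be the set of edges of $F_{2a+1}$-rank at least $a$.
> 4. Return a maximum matching of $E^*\cup H_1\cup\dots\cup H_{2a}$.

By induction, all the $F_j$ and $H_j$ have constant maximum degree. The first lemma shows that a phase builds a large subgraph of small degree, and the second rounds it.

**Lemma 4.2.** *If $k$ disjoint edges stay eligible throughout a phase, then its final $H$ contains a subgraph $H'$ with maximum degree at most $\beta$ and at least $\beta k/8$ edges.*

*Proof.* The costs of these $k$ edges sum to at most $\Phi$, so at least $k/2$ of them have cost at most $2\Phi/k$. Each maximal matching thus has at least $k/(2d)$ edges, and $|H|$ reaches $\beta k/4$.

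Adding $e$ increases $\Phi$ by $\mathrm{cost}(e)+d\le(2/k)(\Phi+dk/2)$. Hence, at the end, $\Phi\le(dk/2)\exp(\beta/2)$. The number of edges meeting a vertex of degree above $\beta$ is at most $\Phi\beta/(2^\beta-1)$. Since $\exp(1/2)<2$, this is at most $\beta k/8$ for large $\beta$. Delete these edges. ∎

We use Kahn's fractional form of the Frankl–Rödl–Pippenger theorem [Kah96]. For every $d$ there is $\theta>0$ with the following property. Suppose a hypergraph with edges of size at most $d$ has a fractional matching $z$ in which the edges through any two given vertices have total weight at most $\theta$. Then it has a matching of size at least $\frac12\sum_e z_e$.

**Lemma 4.3.** *The subgraph $H'$ of Lemma 4.2 has a matching of size at least $k/(512a)$.*

*Proof.* Hidden constants in this proof do not depend on $\beta$.

A cross pair of an edge of $H$ lies in no other edge of $H$. Indeed, its $F$-distance exceeds $a$, so it would be a cross pair of both edges, and the later edge would not have been eligible.

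A *cluster* is an $F$-connected set of at most $a$ vertices. Each vertex lies in at most $\Delta=O(1)$ clusters. For a cluster $B$, let $\beta y_B$ be the number of edges of $H'$ that have $B$ as a part. Then $\sum_{B\ni v}y_B\le1$ for every $v$.

Mark each cluster independently with probability $(y_B+1/\Delta)/(4a)$. *Select* a marked cluster if it meets no other marked cluster. The marking probabilities at any vertex sum to at most $1/(2a)$, so $B$ is selected with probability
$$p_B\ge (y_B+1/\Delta)/(8a).$$

No cluster meets two parts of an edge $e\in H'$, so its parts are selected independently. If all of them are selected, set
$$z_e=\Big(16a\beta\prod_{B\text{ part of }e}p_B\Big)^{-1}.$$
Otherwise set $z_e=0$. Then $z_e=O(1/\beta)$ and $\mathbb E z_e=1/(16a\beta)$. The *load* of $B$ is the sum of $z_e$ over the edges with part $B$.

Fix $e$ and a part $B$ of it. Condition on any marks of the clusters meeting $e$ that make $z_e>0$. As $e'$ ranges over the at most $\beta$ edges with part $B$, the sets $e'\setminus B$ are pairwise disjoint. Under the conditioning, $z_{e'}$ depends only on the marks of clusters meeting $e'\setminus B$.

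Thus all but $O(1)$ of these terms have conditional mean $1/(16a\beta p_B)$, and each term is independent of all but $O(1)$ others. The load of $B$ has conditional mean at most $1/2+O(1/\beta)$ and variance $O(1/\beta)$. By Chebyshev's inequality, it exceeds 1 with probability $O(1/\beta)$.

Reset $z_e$ to zero whenever a part of $e$ has load above 1. For large $\beta$, some outcome retains weight at least $|H'|/(32a\beta)\ge k/(256a)$. Contract the selected clusters, which are disjoint. Now $z$ is a fractional matching in which every pair carries weight $O(1/\beta)$. Kahn's theorem gives the required matching. ∎

*Proof of Theorem 4.1.* Let $M^*$ be a maximum matching, of size $\mu\ge1$. Let $k$ be the largest power of two that is at most $\lceil\mu/4\rceil$, so $k\ge\mu/8$. A maximal matching determines $k$ up to $O(\log d)$ possibilities, and we try them all.

If half of $M^*$ lies in $E^*$, we are done. Otherwise consider $e\in M^*\setminus E^*$. If $e$ is ineligible at some point of phase $j$, then one of its cross pairs enters $F_{j+1}\supseteq F_j$, and its rank increases. This happens in fewer than $a$ of the $2a$ phases. So in some phase more than $\mu/4$ edges of $M^*$ stay eligible. Lemmas 4.2 and 4.3 then give a matching of size at least $\mu/(4096a)$.

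It remains to implement the algorithm. The current $F$ and $H$ occupy $O(n)$ words, and determine eligibility and costs. They can be broadcast in $O(1)$ rounds because $s>1$.

We find maximal matchings by iterated sampling [HS20, Section 5]. With high probability, matching a sample of rate $p$ maximally leaves at most $2n/p$ edges untouched. With samples of size $\Theta(n^s)$, each step shrinks the edge set by a factor $\Omega(n^{s-1})$, so $O(1)$ steps suffice.

Finally, an edge of $E^*$ has at most $d-a$ parts. Each is determined by one vertex and $O(1)$ further choices. Hence $|E^*|=O(n^{d-a})$, and the last step fits on one machine. Every step also takes $O(1)$ passes over a stream. ∎

## 5 An $\Omega(d-s)$ lower bound on the approximation ratio

In this section we prove the following three theorems.

**Theorem 5.1.** *Let $\alpha\ge1$ and $1\le s<d-C\alpha$. Under the cycle conjecture, there is no $o(\log n)$-round MPC $\alpha$-approximation for $d$-UHM with memory $O(n^s)$.*

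**Theorem 5.2.** *Let $\alpha\ge1$ and $1\le s<d-C\alpha$. There is $\varepsilon>0$ for which the following holds. Suppose $d$-UHM has an $R(n)$-round MPC $\alpha$-approximation with memory $O(n^s)$. Then acceptance for any certificate circuit of size at most $N^\varepsilon$ can be decided with high probability in $R(n)+O(1)$ rounds, where $n=\lfloor N^{1/(d-C\alpha)}\rfloor$. This uses memory $O(N^{s/(d-C\alpha)})$ and polynomially many machines.*

**Theorem 5.3.** *Let $\alpha\ge1$ and $d>C\alpha$. A randomized $p$-pass streaming $\alpha$-approximation for $d$-UHM that works for every edge order needs $\Omega(n^{d-C\alpha}/p)$ bits.*

All three follow from a reduction from an intermediate problem.

**Definition 5.4 (Lookup system).** A *lookup system* of size $\lambda$ with $N$ addresses consists of:

- a set $W$ of bit strings of a common length at most $\lambda$, called *witnesses*;
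- a number $t\le\lambda$ of tables;
- an address map $A:W\times[t]\to[N]$.

Membership in $W$ and the map $A$ must have circuits of size at most $\lambda$. An *instance* is a tuple $\mathcal X=(X_1,\dots,X_t)$ of subsets of $[N]$. Its value is
$$\mathrm{val}(\mathcal X)=\max_{w\in W}\ \Pr_{\tau\in[t]}\big[A(w,\tau)\in X_\tau\big],$$
taken to be 0 if $W$ is empty.

**Theorem 5.5.** *Let $\alpha\ge1$ and $d>C\alpha$. There are $\varepsilon_0,\delta\in(0,1)$ such that the following holds for all large $N$ and every lookup system of size at most $N^{\varepsilon_0}$ with $N$ addresses. There are a number $k>0$ and families $E(\tau,i)$ of $d$-sets on at most $N^{1/(d-C\alpha/2)}$ vertices such that the hypergraph $G_{\mathcal X}$ with edge set $\bigcup_\tau\bigcup_{i\in X_\tau}E(\tau,i)$ satisfies*
$$\mathrm{val}(\mathcal X)=1\ \Rightarrow\ \mu(G_{\mathcal X})\ge k,\qquad \mathrm{val}(\mathcal X)\le\delta\ \Rightarrow\ \mu(G_{\mathcal X})<k/\alpha .$$
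*The families do not depend on $\mathcal X$, and families with different $\tau$ share no edge.*

We prove Theorem 5.5 in Section 6. First we derive its consequences.

*Proof of Theorem 5.2.* Take $\varepsilon_0,\delta$ from Theorem 5.5. Let $a$ be a large constant, $\varepsilon=1/a^2$, and $h=\lceil N^{1/a}\rceil$. Choose a prime field $\mathbb F$ with
$$ahN^\varepsilon/\delta\le|\mathbb F|\le2ahN^\varepsilon/\delta.$$
Identify $[N]$ with a subset of $\{0,\dots,h-1\}^a$ and extend $X$ by zeros to this grid. Let $\hat X:\mathbb F^a\to\mathbb F$ be its interpolating polynomial, of degree below $h$ in each variable.

Suppose that on $w$ the circuit outputs the claims $X_{j_1}=b_1,\dots,X_{j_\ell}=b_\ell$, where $\ell\le N^\varepsilon$. Let $c_w:\mathbb F\to\mathbb F^a$ be the curve of degree below $\ell$ with $c_w(i)=j_i$ for $i\in[\ell]$.

A witness is a pair $(w,P)$, where $w$ is not rejected and $P$ is a univariate polynomial of degree at most $ah\ell$ with $P(i)=b_i$ for $i\in[\ell]$. There is one table for each $\tau\in\mathbb F$, and we set
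$$A((w,P),\tau)=(c_w(\tau),P(\tau)),\qquad X_\tau=\{(x,\hat X(x)):x\in\mathbb F^a\}.$$

If $w$ shows that $X$ is accepted, then $(w,\hat X\circ c_w)$ is a witness that achieves value 1. If $X$ is not accepted, then every witness has $P\ne\hat X\circ c_w$. These polynomials then agree on at most $ah\ell\le\delta|\mathbb F|$ points, so the value is at most $\delta$.

The number of addresses is $N'=|\mathbb F|^{a+1}$, and $N\le N'=O(N^{(1+1/a)^2})$. The system has size $O(|\mathbb F|^{c})$ for an absolute constant $c$. For large $a$, its size is therefore at most $(N')^{\varepsilon_0}$, and $N'\le N^{1+1/d}$. Theorem 5.5 gives a hypergraph with at most $N^{1/(d-C\alpha)}$ vertices. Add isolated vertices to reach $n$.

Each value $\hat X(x)$ is a fixed linear combination of the input bits. Polynomially many machines can thus compute all these values in $O(1)$ rounds. In $O(1)$ further rounds they generate the edges, remove duplicates and distribute the edges to the machines of the assumed algorithm. Run $O(\log N)$ copies of that algorithm in parallel, compare each answer with $k/\alpha$, and take the majority. ∎

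*Proof of Theorem 5.1.* Consider an instance of the cycle problem on $\nu$ vertices. Let $f$ map each directed edge $(u,v)$ to $(v,u')$, where $u'$ is the other neighbor of $v$. Its table has $N=\Theta(\nu\log\nu)$ bits and can be built in $O(1)$ rounds. The permutation $f^{\nu/2}$ fixes a given directed edge exactly in the two-cycle case.

Let $L=\lfloor N^{\varepsilon/2}\rfloor$. For $\ell\le L$, the statement "bit $b$ of $f^\ell(x)$ is 1" has a certificate circuit of size $L\log^{O(1)}N\le N^\varepsilon$, whose input lists the intermediate points. Suppose there is an $R$-round $\alpha$-approximation. Applying Theorem 5.2 to all $x$ and $b$ in parallel computes the table of $f^\ell$ in $R+O(1)$ rounds. The same holds for any permutation in place of $f$.

We can therefore compute $f^L,f^{L^2},\dots$ in turn. The base-$L$ expansion of $\nu/2$ has $O(1/\varepsilon)$ digits, so we can evaluate $f^{\nu/2}$ in $O(R+1)$ rounds. The memory is $\nu^{1-\Omega(1)}$, and $\log n=\Theta(\log\nu)$. If $R=o(\log n)$, this contradicts the conjecture. ∎

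*Proof of Theorem 5.3.* Let $t=\lceil1/\delta\rceil$ and $N=\lfloor n^{d-C\alpha}\rfloor$. Suppose $t$ players hold subsets of $[N]$ that are either pairwise disjoint or have a common element. For fixed $t$, deciding which case holds takes $\Omega(N)$ bits of randomized communication [BJKS04].

Take $W=[N]$ and $A(w,\tau)=w$. The value is at most $\delta$ in the first case and is 1 in the second. Player $\tau$ can generate the edges for table $\tau$ alone. A $p$-pass algorithm with $S$ bits thus gives a protocol with $O(tpS)$ bits. ∎

## 6 From lookup systems to hypergraph matchings

To prove Theorem 5.5 we need two gadgets, one for each part of an edge.

### 6.1 Addresses

**Definition 6.1 (Fingerprint).** A *fingerprint* from a set $U$ to a set $\Gamma$ with $b$ *legs* consists of a finite set $Y$, a map $\phi:Y\times U\to\Gamma$, and permutations $z_{1,u},\dots,z_{b,u}$ of $Y$ for each $u\in U$. Its *address edges*, on the vertex set $\{0,\dots,b\}\times Y$, are
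$$\mathrm{ad}(y,u)=\{(0,y),(1,z_{1,u}(y)),\dots,(b,z_{b,u}(y))\}.$$
The edge $\mathrm{ad}(y,u')$ *imitates* $u$ if $u'\neq u$ and $\phi(y,u')=\phi(y,u)$. The fingerprint has *error* $\eta$ if, for every $u$, some set of at most $\eta|Y|$ vertices meets all edges that imitate $u$.

For fixed $u$, the edges $\mathrm{ad}(y,u)$ form a perfect matching.

**Lemma 6.2.** *Fix $\eta>0$ and an integer $r\ge2$. For all large $N$, there is a fingerprint from $[N]$ to an alphabet whose size depends only on $\eta$, with $r+2$ legs, error $\eta$, and $|Y|\le N^{1/(r-1/2)}$. The map $\phi$ has circuits of size $N^{o(1)}$.*

We compose three fingerprints, using the following claims.

**Claim 6.3.** *A fingerprint from $U$ to $U'$ and a fingerprint from $U'$ to $\Gamma$ give a fingerprint from $U$ to $\Gamma$. The numbers of legs add, the errors add, and the sizes of the sets $Y$ multiply.*

*Proof.* Denote the second fingerprint by primes. On $Y\times Y'$, use the map $\phi'(y',\phi(y,u))$ and the permutations
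$$(y,y')\mapsto(z_{j,u}(y),y'),\qquad (y,y')\mapsto(y,z'_{j,\phi(y,u)}(y')).$$
Consider an edge for $u'$ that imitates $u$. If $\phi(y,u')=\phi(y,u)$, it meets the first cover for $u$, copied for every $y'$. Otherwise it meets the second cover for $\phi(y,u)$, taken separately for every $y$. ∎

**Claim 6.4.** *Let $h$ be large, let $p\le h^{1/13}$ be prime, and let $Y=\{0,\dots,p-1\}^h$. For every $r\ge1$, there is a fingerprint from $Y^r$ to $\{0,1\}^{2rh}$ on this $Y$, with $r$ legs and error $32rh^{-1/39}$. Its map $\phi$ has circuits of size polynomial in $rh$.*

*Proof.* Write $y\oplus v$ for coordinatewise addition modulo $p$. Over the integers,
$$y+v=(y\oplus v)+p\cdot\mathrm{carry}(y,v),\qquad \mathrm{carry}(y,v)\in\{0,1\}^h.$$
Choose an $\mathbb F_p$-linear map $\mathrm{syn}$ with $O(h^{2/3}\log h)$ output bits whose kernel has no nonzero vector of Hamming weight below $h^{2/3}$. A random map works by a union bound.

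For $u=(v_1,\dots,v_r)$, set $z_{j,u}(y)=y\oplus v_j$. Let $\phi(y,u)$ list $\mathrm{carry}(y,v_j)$, $\|v_j\|^2$ and $\mathrm{syn}(v_j)$ for every $j$. This takes at most $2rh$ bits. Norms and inner products are over the integers.

Let $Z_v$ be the set of $z\in Y$ for which $\langle v,z\rangle$ differs from its mean over $Y$ by at least $h^{2/3}/4$. The variance is at most $p^4h$, so Chebyshev's inequality gives $|Z_v|\le16h^{-1/39}|Y|$.

Suppose $\mathrm{ad}(y,u')$ imitates $u$. Choose $j$ for which $v=v_j$ and $v'=v'_j$ differ. Their carries, norms and syndromes agree. Using these three facts in order,
$$\langle v,y\oplus v\rangle-\langle v,y\oplus v'\rangle=\langle v,v-v'\rangle=\tfrac12\|v-v'\|^2\ge \tfrac12h^{2/3}.$$
Hence $y\oplus v$ or $y\oplus v'$ lies in $Z_v$. The cover consists, for each $j$, of the vertices $(0,y)$ with $y\oplus v_j\in Z_{v_j}$ and the vertices $(j,z)$ with $z\in Z_{v_j}$. ∎

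**Claim 6.5.** *Fix an integer $g\ge2$. For large $b$, there is a fingerprint from $\{0,1\}^b$ to $\{0,\dots,g-1\}$ with one leg, error $2/g$, and $|Y|=2^{O_g(b\log b)}$. Its map $\phi$ has circuits of size $2^{O(b)}$.*

*Proof.* For $\ell=O_g(b)$, there are $\ell$-element sets $S_u\subseteq[2g\ell]$, one for each $u$, with pairwise intersections of size at most $\ell/g$. To obtain them, pick one random element from each of $\ell$ blocks of size $2g$, and apply Chernoff and union bounds. The circuit stores these sets in a table.

Let $Y=\mathbb Z_{g\ell}^{2g\ell}$. Write $y(S)\in\{0,\dots,g\ell-1\}$ for the sum of the coordinates in $S$ modulo $g\ell$. Set $\phi(y,u)=\lfloor y(S_u)/\ell\rfloor$. Let $z_u(y)$ be obtained by subtracting $\phi(y,u)$ from every coordinate outside $S_u$. This preserves $y(S_u)$, so $z_u$ is a permutation.

Suppose $u'\ne u$ and $\phi(y,u')=\phi(y,u)=\gamma$. For $z=z_{u'}(y)$,
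$$z(S_u)\equiv\big(y(S_u)-\gamma\ell\big)+\gamma|S_u\cap S_{u'}|\pmod{g\ell}.$$
Both terms on the right lie in $[0,\ell)$. So $z(S_u)<2\ell$, which holds for only a $2/g$ fraction of all $z$. ∎

*Proof of Lemma 6.2.* Assume $\eta<1$. Let $p$ be a large constant prime and $h=\lceil(\log_pN)/r\rceil$.

First, Claim 6.4 reduces $[N]$ to $b=2rh$ bits, using $r$ legs and a set of size $p^h$.

Second, put $h'=\lceil30b/\log_2b\rceil$ and choose a prime $p'$ between $(h')^{1/13}/2$ and $(h')^{1/13}$. For large $N$ we have $2^b\le(p')^{h'}\le2^{3b}$. Claim 6.4 with one leg reduces the $b$ bits to $2h'$ bits.

Third, apply Claim 6.5 with $g=\lceil4/\eta\rceil$. Its set has size $2^{O_g(h'\log h')}=2^{O_g(b)}$.

By Claim 6.3, the composition has error at most $\eta/2+o(1)$ and $|Y|\le p^h2^{O_g(rh)}$. The last hidden constant does not depend on $p$, so a large enough $p$ gives $|Y|\le N^{1/(r-1/2)}$. Since $h'=o(\log N)$, the circuits have size $N^{o(1)}$. ∎

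### 6.2 Readers

Let $\Gamma$ be a fixed alphabet, $W$ a set of witnesses of a common length at most $\lambda$, and $\Omega$ a finite set of *sites*. Let $g:W\times\Omega\to\Gamma$. Assume that $W$ and each map $g(\cdot,\omega)$ have circuits of size at most $\lambda$, where $\lambda\ge2$. In the gadgets below, edges are nonempty labelled sets, and different labels may name the same set.

**Lemma 6.6 (Reader).** *For every prime $D\ge10^6$ there is $K_1$, depending only on $D$, with the following property. There are a set $P$ of size $\lambda^{O(1)}$ and a hypergraph on $O(|\Omega||P|)$ vertices with edges of size at most $60D$. Each edge has a* slot *$(\omega,\rho)\in\Omega\times P$ and an* output *in $\Gamma$, and:*

1. *For each $w\in W$, some matching contains, for at least half of the slots $(\omega,\rho)$, an edge with that slot and output $g(w,\omega)$.*
2. *For each matching, there are lists $\mathcal L(\rho)\subseteq W$ of size at most $K_1$ such that all but $10^6|\Omega||P|/D$ of its edges have output $g(w,\omega)$ for some $w\in\mathcal L(\rho)$, where $(\omega,\rho)$ is the slot of the edge.*

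*The hidden constants depend only on $D$ and $\Gamma$.*

Two features matter later: the lists do not depend on the site, and their size does not depend on $\Gamma$. The construction uses the next two lemmas, which are proved in Appendix A.

**Lemma 6.7 (Verifier).** *Fix $\eta\in(0,1)$. There are a set $P_0$ of size $\lambda^{O(1)}$, a constant $q\ge2$, and a verifier with access to three tables over $[q]$. Given $\omega\in\Omega$ and a uniform $\rho_0\in P_0$, it nonadaptively reads one entry of each table. It then rejects or outputs a symbol of $\Gamma$. Moreover:*

1. *For each $w\in W$, there are tables on which it outputs $g(w,\omega)$ for all $\omega$ and $\rho_0$.*
2. *For any tables, there is a list $\mathcal L\subseteq W$ of size at most $2/\eta$ such that, for every $\omega$, the probability of an output outside $\{g(w,\omega):w\in\mathcal L\}$ is at most $3\eta$.*

**Lemma 6.8 (Switch).** *Let $D\ge10^6$ be prime, $K=4000D^9$, and $q\ge2$. There is a set $\Xi$, depending only on $D$ and $q$, such that for every finite set $\mathcal B$ of* users *there is a hypergraph on $O(D|\Xi||\mathcal B|)$ vertices as follows. It has at most one edge $e(\xi,b,a)$ for each $(\xi,b,a)\in\Xi\times\mathcal B\times[q]$, of size at most $20D$. Edges with the same $(\xi,b)$ intersect. Moreover:*

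1. *For each $a$, some matching contains $e(\xi,b,a)$ for at least 99% of the pairs $(\xi,b)$.*
2. *For each matching, there are lists $L(\xi)\subseteq[q]$ of size at most $K$ such that all but $3\cdot10^5|\Xi||\mathcal B|/D$ of its edges $e(\xi,b,a)$ have $a\in L(\xi)$.*

*Proof of Lemma 6.6.* Use Lemma 6.7 with $\eta=1/(DK^3)$. Let $P=P_0\times\Xi^3$, so a slot is a tuple $(\omega,\rho_0,\xi_1,\xi_2,\xi_3)$.

Give every table entry that is ever read its own switch. For an entry of table $j$, the users are the slots that read it, with the coordinate $\xi_j$ removed. Thus, for each $j$, the pairs $(\xi,b)$ in all switches of table $j$ correspond bijectively to the slots.

For each slot and each triple of symbols that the verifier does not reject, take the union of the three corresponding switch edges, if they exist. Label it with the slot and the verifier's output. A matching has at most one edge per slot.

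For the first property, use the tables of $w$ and apply Lemma 6.8(1) to each entry. At most 3% of the slots are lost.

For the second, a matching induces a matching in every switch. Lemma 6.8(2) gives lists for all entries, with at most $9\cdot10^5|\Omega||P|/D$ exceptional edges in total.

Fix $(\xi_1,\xi_2,\xi_3)$. Each entry now has one list, which we pad to length $K$. Taking the $i$-th symbol of every list gives $K$ versions of each table, and hence $K^3$ triples of tables. Let $\mathcal L(\rho)$ be the union of their lists from Lemma 6.7. It depends only on $(\xi_1,\xi_2,\xi_3)$ and has size at most $K_1=2DK^6$.

Every nonexceptional edge records a run of the verifier on one of these triples. So edges whose output is not explained by $\mathcal L(\rho)$ occupy at most a further $3\eta K^3=3/D$ fraction of the slots. ∎

### 6.3 Combining the gadgets

*Proof of Theorem 5.5.* Choose a prime $D$ with $3\cdot10^6\alpha<D\le6\cdot10^6\alpha$. Take $K_1$ from Lemma 6.6, and set
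$$r=d-60D-3,\qquad \delta=\eta=\frac1{DK_1}.$$
Take the fingerprint of Lemma 6.2. Build a reader with sites $\Omega=[t]\times Y$ and
$$g(w,(\tau,y))=\phi(y,A(w,\tau)).$$
Let $T=t|Y||P|$ be the number of slots, and let $k=T/2$.

**Construction.** For each $(\tau,\rho)$, add a separate copy of the vertex set of the fingerprint. For each slot, add $d$ private vertices for padding.

The family $E(\tau,i)$ has one edge for every $y$, $\rho$, and reader edge with slot $((\tau,y),\rho)$ and output $\phi(y,i)$. This edge is the union of the reader edge and $\mathrm{ad}(y,i)$ in copy $(\tau,\rho)$, padded to size $d$ with private vertices of the slot. Families with different $\tau$ use different copies, so they share no edge.

The circuits of the reader have size $O(N^{\varepsilon_0})$. The number of vertices is therefore
$$O(T)\le N^{1/(r-1/2)+O(\varepsilon_0)},$$
where the constant in the exponent does not depend on $\varepsilon_0$. For small $\varepsilon_0$, this is at most $N^{1/(r-1)}\le N^{1/(d-C\alpha/2)}$.

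**Completeness.** Suppose $A(w,\tau)\in X_\tau$ for all $\tau$. Take the reader matching for $w$, and extend each of its edges with the address $i=A(w,\tau)$. Within a copy $(\tau,\rho)$ the address is fixed, so the address edges are disjoint. This gives a matching of size at least $k$.

**Soundness.** Suppose $\mathrm{val}(\mathcal X)\le\delta$, and let $M$ be a matching of $G_{\mathcal X}$. Fix one description of each of its edges as above. The reader parts form a matching, so Lemma 6.6 gives lists $\mathcal L(\rho)$. Apart from $10^6T/D$ exceptions, each edge of $M$ satisfies
$$\phi(y,i)=\phi(y,A(w,\tau))\quad\text{for some }w\in\mathcal L(\rho).$$
There are two cases.

- Suppose $i=A(w,\tau)$. Then $A(w,\tau)\in X_\tau$. For each $\rho$ and $w$, this holds for at most $\delta t$ values of $\tau$. Each copy contains at most $|Y|$ disjoint address edges. So this case accounts for at most $K_1\delta T$ edges.
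- Suppose $i\ne A(w,\tau)$. Then the address edge imitates $A(w,\tau)$. For each $(\tau,\rho)$ and $w$, there are at most $\eta|Y|$ disjoint such edges. So this case accounts for at most $K_1\eta T$ edges.

Altogether, $|M|\le(10^6+2)T/D<T/(2\alpha)=k/\alpha$. ∎

## 7 Conclusion

Under the cycle conjecture, the best ratio for $d$-UHM in $o(\log n)$ MPC rounds with memory $O(n^s)$ is $\Theta(d-s)$, for fixed $d$ and $1<s\le d-1$. For streaming algorithms with $O(n^s)$ words, unlimited computation and $n^{o(1)}$ passes, the same holds unconditionally.

Because $C$ is large, our lower bounds say nothing when $d-s$ is small, and in particular nothing for $d=3$. We also do not determine the leading constant. It would be interesting to know whether, for $s$ near 1, it equals the polynomial-time threshold $1/4$ of [HM26]. Finally, the cycle conjecture only excludes $o(\log n)$ rounds. By Theorem 5.2, a stronger round lower bound for any problem with small enough certificate circuits would transfer to approximate hypergraph matching.

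## A Omitted proofs

### A.1 Proof of Lemma 6.7

We use PCPs of proximity [BGHSV06, Din07] in the following form. Fix $\eta>0$ and an alphabet $\Sigma$, and let $\mathcal F\subseteq\Sigma^L$ be recognized by a circuit of size $\lambda'$. There is a nonadaptive test that uses $O(\log\lambda')$ random bits and reads $O(1)$ symbols of a string $\pi$, such that:

- every member of $\mathcal F$ is a prefix of a string that always passes;
- if $\pi$ passes with probability above $\eta$, then its first $L$ symbols differ from some member of $\mathcal F$ in at most $\eta L$ places.

This follows from the binary case by writing each symbol as $O(1)$ bits.

**Checks.** Choose an injective $\mathbb F_2$-linear encoding $\mathrm{Enc}$ of the witness strings into $\Lambda^L$, where $\Lambda=\mathbb F_2^{O(1)}$ and $L=O(\lambda)$. We require distinct codewords to agree in at most an $\eta^2/5$ fraction of places. A random linear map has this property.

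For a site $\omega$, let
$$F_w=\big((g(w,\omega),\mathrm{Enc}(w)_\sigma)\big)_{\sigma\in[L]},$$
a string over $\Sigma=\Gamma\times\Lambda$. The set $\{F_w:w\in W\}$ has circuits of size $\lambda^{O(1)}$, since $w$ can be recovered by linear algebra.

A *check* $c$ consists of a position $\sigma\in[L]$ and the random bits of the test for this set. It reads $\kappa=O(1)$ positions: first $c(1)=\sigma$, then the positions $c(2),\dots,c(\kappa)$ read by the test. It passes if the test does. By padding, the set of checks and $\kappa$ are the same for all sites.

**The verifier.** Choose a constant $J$ with $\kappa\sqrt{2/J}\le\eta$. Pick independently and uniformly:

- checks $c_1,\dots,c_{2J}$ and indices $l_1,\dots,l_{2J}\in[\kappa]$;
- an ordering $i_1,\dots,i_{2J}$ of $[2J]$;
- a number $j\in\{0,\dots,J-1\}$.

Write $x_i=c_i(l_i)$ and
$$T_j=\big((i_1,x_{i_1}),\dots,(i_j,x_{i_j})\big),\qquad i^*=i_{j+1},\qquad \sigma=c_{i^*}(1).$$

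The first table, at $(\omega,c_1,\dots,c_{2J})$, gives a tuple $u_i\in\Sigma^\kappa$ for every $i$. Put $a_i=u_i(l_i)$ and $A_j=(a_{i_1},\dots,a_{i_j})$. The second table, at $(\omega,T_j)$, gives a string $V(T_j)\in\Sigma^j$. The third table is indexed by $\sigma$ alone and gives $R(\sigma)\in\Lambda$.

The verifier outputs $\gamma$ if $A_j=V(T_j)$, the tuple $u_{i^*}$ passes $c_{i^*}$, and $u_{i^*}(1)=(\gamma,R(\sigma))$. Otherwise it rejects.

For the first property, fill the first two tables from the correct proof for each site, and set $R=\mathrm{Enc}(w)$.

**The list.** Let $\mathcal L$ contain the $w\in W$ whose encoding agrees with $R$ on more than an $\eta$ fraction of places. Suppose it had $b=\lceil2/\eta\rceil\le3/\eta$ members. By inclusion–exclusion, their agreement sets would cover a fraction at least $b\eta-\binom b2\eta^2/5>1$ of $[L]$. So $|\mathcal L|\le2/\eta$.

**Most answers are determined.** Fix $\omega$. For each fixed $j$, define
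$$\Phi_j=\mathbb E\,\big\|\Pr[A_j=\cdot\mid T_j]\big\|_2^2,\qquad \Psi_j=\mathbb E\,\big\|\Pr[A_j=\cdot\mid T_{j+1}]\big\|_2^2.$$
Condition on $T_j$, and let $I$ be the indicator vector of the value of $A_j$. The $2J-j$ unrevealed positions $x_i$ are independent. Hence the vectors $\mathbb E[I\mid x_i]-\mathbb E I$ are projections of $I$ onto mutually orthogonal subspaces. Their expected squared norms sum to at most 1. Since $i_{j+1}$ is uniform among the unrevealed indices,
$$\Psi_j-\Phi_j\le\frac1{2J-j}\le\frac1J.$$

The difference $\Psi_j-\Phi_{j+1}$ is the probability that two runs, independent given $T_{j+1}$, agree on $A_j$ but disagree on $a_{i^*}$. By telescoping, its average over $j$ is at most $2/J$.

Let $\mathcal E$ be the event $A_j=V(T_j)$. For each $(j,T_j,i^*)$, define a string $\pi$ as follows. Let $\pi(x)$ be a most likely value of $a_{i^*}$ given these data, $x_{i^*}=x$ and $\mathcal E$. If this condition has probability zero, choose $\pi(x)$ arbitrarily.

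Given $T_{j+1}$, let $\theta=\Pr[\mathcal E,\ a_{i^*}\ne\pi(x_{i^*})]$. Two conditionally independent runs both satisfy $\mathcal E$ and disagree on $a_{i^*}$ with probability at least $\Pr[\mathcal E\mid T_{j+1}]\,\theta\ge\theta^2$. Therefore $\mathbb E\theta\le\sqrt{2/J}$. The index $l_{i^*}$ is uniform and independent of the checks, $\pi$, $i^*$ and $\mathcal E$. It follows that
$$\Pr\big[\mathcal E,\ u_{i^*}\ne\pi|_{c_{i^*}}\big]\le\kappa\sqrt{2/J}\le\eta .$$

**Decoding.** It remains to bound the probability of an output outside $\{g(w,\omega):w\in\mathcal L\}$ together with $u_{i^*}=\pi|_{c_{i^*}}$. Given $(j,T_j,i^*)$, the string $\pi$ is fixed and $c_{i^*}$ is uniform.

If $\pi$ passes at most an $\eta$ fraction of the checks, this probability is at most $\eta$. Otherwise its prefix is $\eta$-close to some $F_w$, and such an output requires one of two events:

- $\pi(\sigma)\ne F_w(\sigma)$; or
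- $w\notin\mathcal L$ and $\mathrm{Enc}(w)_\sigma=R(\sigma)$.

Each has probability at most $\eta$. The total error is at most $3\eta$. ∎

### A.2 Proof of Lemma 6.8

Let $Q=D^5$ and $\Xi=\mathbb Z_Q^q\times\mathbb Z_Q$, and write $\xi=(x,\sigma)$. Let $\mathbf e_a$ be the $a$-th unit vector. Let $\mathcal N_x$ be the distribution obtained by resampling each coordinate of $x$ independently with probability $10^{-3}$.

**Construction.** A *cell* is a tuple $(x,\sigma,b,i)\in\Xi\times\mathcal B\times\{0,1\}$, and we say that it is *at* $x$. There are $n_c=2|\Xi||\mathcal B|$ cells. At each $x'\in\mathbb Z_Q^q$, create $4\cdot10^4Q|\mathcal B|/D$ *registers*. This gives $2\cdot10^4n_c/D$ registers in all.

Every cell at $x$ independently chooses two *ends*. An end consists of a uniform register at a point $x'\sim\mathcal N_x$, together with a uniform *intercept* $\iota\in\mathbb F_D$.

Following [LST25], we represent values by directions of lines. Each register owns five disjoint copies of the plane $\mathbb F_D^2$. Fix a bijection between $\mathbb Z_Q$ and $\mathbb F_D^5$. An end *used with value* $(\gamma_1,\dots,\gamma_5)$ occupies the line $\{(t,\gamma_jt+\iota):t\in\mathbb F_D\}$ in the $j$-th plane, for each $j$. Two uses of a register are disjoint exactly when their values are equal and their intercepts differ.

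A cell is used with a value by using both of its ends with that value. The edge $e((x,\sigma),b,a)$ uses
$$(x,\sigma,b,0)\text{ with value }x_a\qquad\text{and}\qquad(x+\sigma\mathbf e_a,\sigma,b,1)\text{ with value }x_a+\sigma.$$
We omit the edge if it gives two different values to one register. Edges have size at most $20D$, and edges sharing a cell intersect.

**Choosing the ends.** Call a cell at $x$ *$a$-good* if both of its registers are at points $x'$ with $x'_a=x_a$, and neither of its ends has the same register and intercept as another end.

The first condition fails independently for each cell, with probability at most $2\cdot10^{-3}$. Since $n_c\ge Q^{q}$, Chernoff and union bounds show that with probability at least $0.9$ it fails for at most $3\cdot10^{-3}n_c$ cells, for every $a$.

By symmetry, each register–intercept pair is chosen $10^{-4}$ times in expectation. So a cell fails the second condition with probability at most $2\cdot10^{-4}$. By Markov's inequality, with probability at least $0.9$, at most $2\cdot10^{-3}n_c$ cells fail it.

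Next let $f$ assign a value in $\mathbb Z_Q$ to every register. Let $p_x$ be the distribution of $f$ on a uniform register at $x'\sim\mathcal N_x$. Say that $f$ *fools* a cell at $x$ if both of its registers get the same value $\gamma$ and $p_x(\gamma)<D^{-2}$.

A fixed $f$ fools the cells independently, each with probability at most $D^{-2}$. Put $n_f=10^5n_c/D$. There are exactly $D^{n_f}$ assignments. So the probability that one of them fools at least $n_f$ cells is at most
$$D^{n_f}\binom{n_c}{n_f}D^{-2n_f}\le(3/10^5)^{n_f}<0.1.$$
Fix ends for which all three desired events hold.

**Completeness.** Fix $a$. The edges with this $a$ pair up the cells, and use every cell at a point $x$ with value $x_a$. At most $5\cdot10^{-3}n_c=|\Xi||\mathcal B|/100$ pairs contain a cell that is not $a$-good.

The other edges use each register at $x'$ only with value $x'_a$, and with distinct intercepts. So they are not omitted, and they form a matching.

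**Soundness.** A matching uses each register with at most one value. Extend these values to an assignment $f$, and define
$$L(x,\sigma)=\big\{a:\ \|p_{x+\sigma\mathbf e_a}-p_x\|_\infty\ge 1/(2D^2)\big\}.$$

We first bound the size of this list. Let $\ell_a$ be the density of $\mathcal N_{x+\sigma\mathbf e_a}$ relative to $\mathcal N_x$. It depends only on coordinate $a$, has mean 1, and is at most $1000Q$. So the functions $\ell_a-1$ are orthogonal under $\mathcal N_x$, with squared norms at most $1000Q$. For each value $\gamma$,
$$p_{x+\sigma\mathbf e_a}(\gamma)-p_x(\gamma)=\mathbb E\big[\mathbf 1_{f=\gamma}\,(\ell_a-1)\big].$$
Applying Bessel's inequality and summing over $\gamma$ gives
$$\sum_a\|p_{x+\sigma\mathbf e_a}-p_x\|_2^2\le1000Q.$$
Hence $|L(x,\sigma)|\le4000QD^4=K$.

At most $n_f=2\cdot10^5|\Xi||\mathcal B|/D$ edges of the matching use a fooled cell. Consider any other edge $e((x,\sigma),b,a)$ of the matching with $a\notin L(x,\sigma)$. Since its cells are not fooled,
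$$p_x(x_a)\ge D^{-2},\qquad p_{x+\sigma\mathbf e_a}(x_a+\sigma)\ge D^{-2}.$$
Because $a\notin L(x,\sigma)$, the second inequality gives $p_x(x_a+\sigma)\ge1/(2D^2)$.

Thus $\sigma$ is a difference of two values that each have $p_x$-probability at least $1/(2D^2)$. For each $x$, there are at most $4D^4=4Q/D$ such $\sigma$. The matching has at most one edge for each $(x,\sigma,b)$, so it has at most $4|\Xi||\mathcal B|/D$ edges of this kind. In total, fewer than $3\cdot10^5|\Xi||\mathcal B|/D$ edges are exceptional. ∎
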